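# Korpelevich's method for accretive variational inequalities on sunny nonexpansive retracts of $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every sunny nonexpansive retraction of a real space $L_p$, $2\le p<\infty$, satisfies a three-point inequality of the kind satisfied by Hilbert projections. We deduce that Korpelevich's method converges weakly for every solvable variational inequality with a Lipschitz accretive operator on such a retract, using steps of order $(\log n)^{-\theta}$ with $\theta>1/2$. Neither strong accretivity, inverse-strong accretivity nor weak continuity of the duality mapping is assumed. The residual of the last iterate is $O((\log n)^{\theta}/\sqrt n)$, which is the Hilbert space rate up to the logarithm. For $\alpha$-strongly accretive, $L$-Lipschitz operators we obtain linear convergence with a constant step of order $1/(L\sqrt{\log(2L/\alpha)})$.

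**MSC:** 47H06; 47H09; 47J25

**Keywords:** extragradient method; sunny nonexpansive retraction; accretive mapping; variational inequality; last-iterate convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$, and let $A:C\to E$. Aoyama, Iiduka and Takahashi [1] studied the problem

$$\text{find }x^*\in C\text{ such that }\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its solution set is denoted by $S(C,A)$. If $Q$ is a sunny nonexpansive retraction of $E$ onto $C$, Korpelevich's method [2] takes the form

$$y_n=Q[x_n-\lambda_nAx_n],\qquad x_{n+1}=Q[x_n-\lambda_nAy_n].\tag{1.2}$$

In Hilbert space, its merit is that $A$ need only be monotone and Lipschitz. With a small constant step, the residual of the last iterate is $O(n^{-1/2})$, and this order is sharp [3–5].

For Banach spaces, inverse-strong accretivity is assumed in [1]. Wu, Yao, Liou and Li [6] introduced a Korpelevich-like algorithm for (1.1). They require $A$ to be $\alpha$-strongly accretive and $L$-Lipschitz, the step to be $O(\alpha/L^2)$, and $J$ to be weakly sequentially continuous. Under these conditions $Q(I-\lambda A)$ is already a strict contraction, so the case for which the extragradient step was designed is not covered.

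Other work treats monotone operators from $E$ to $E^*$ [7, 8], which form a different class. Accretive operators can be handled through resolvents [9], at the cost of an implicit problem at each step. Recent polynomial-time algorithms for $\ell_p$-nonexpansive mappings [10, 11] have a cost that depends on the dimension.

The constraint in (1.2) causes a specific difficulty. The Hilbert space proof adds projection inequalities based at different points, and this uses the linearity of $J$. Our first result is a substitute, valid for **every** sunny nonexpansive retract of real $L_p$, $2\le p<\infty$. If $\nu$ and $\nu'$ are normal to $C$ at $y$ and $z$, respectively, then

$$\langle\nu',J(y-c)\rangle\ge-(2p-1)\|\nu'-\nu\|\,\|z-y\|,\quad\forall c\in C.\tag{1.3}$$

From (1.3) we prove weak convergence of (1.2) for Lipschitz accretive $A$ with logarithmically decreasing steps, together with a last-iterate rate. In the strongly accretive case, the admissible constant step on these retracts grows from order $\alpha/L^2$ to order $1/(L\sqrt{\log(2L/\alpha)})$. A regularized version converges strongly to the special solution sought in [6], for merely accretive $A$.

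We do not decide whether a step that stays constant forever suffices for merely accretive operators on general retracts.

## 2 Preliminaries

A mapping $A:C\to E$ is *$\alpha$-strongly accretive* if
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|x-y\|^2,\quad\forall x,y\in C,$$
and *accretive* if this holds with $\alpha=0$.

If $E$ is 2-uniformly smooth, there is $K\ge1$ such that

$$0\le\|u+e\|^2-\|u\|^2-2\langle e,Ju\rangle\le K\|e\|^2,\quad\forall u,e\in E,\tag{2.1}$$

and $J$ is $K$-Lipschitz. In $L_p$, $p\ge2$, one can take $K=p-1$ [12]. The upper bound for $e$ and the lower bound for $e+h$ give

$$\|u+e\|^2\le\|u+e+h\|^2-2\langle h,Ju\rangle+K\|e\|^2.\tag{2.2}$$

For $z\in C$, define the *normal cone*
$$N(z)=\{\nu\in E:\langle\nu,J(c-z)\rangle\le0\ \ \forall c\in C\}.$$

**Lemma 2.1** [13] *If $E$ is smooth and $Q$ is a sunny nonexpansive retraction of $E$ onto $C$, then $z=Qw$ if and only if $z\in C$ and $w-z\in N(z)$.*

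Let $A$ be accretive and $L$-Lipschitz, and let $0<\lambda L<1$. By the contraction principle, $z=Q[w-\lambda Az]$ has a unique solution $z=R_\lambda w$. Thus the accretive operator $A+N$ is $m$-accretive. Its resolvent $R_\lambda$ is nonexpansive and has fixed point set $S(C,A)$.

**Lemma 2.2** *Let $E$ be uniformly convex and uniformly smooth.*

(a) [14] *If $R:E\to E$ is nonexpansive, $z_n\to z$ weakly and $z_n-Rz_n\to0$, then $Rz=z$.*

(b) [15] *If $z_{n+1}=T_nz_n$ with $T_n:E\to E$ nonexpansive, then $\lim_n\langle z_n,J(f-g)\rangle$ exists for all common fixed points $f,g$ of the $T_n$.*

(c) [9] *If $B$ is $m$-accretive and has a zero, then $(I+tB)^{-1}x\to Q'x$ as $t\to\infty$, where $Q'$ is the sunny nonexpansive retraction onto $B^{-1}0$.*

The next two lemmas concern real $L_p$ over an arbitrary measure space, with $p>2$. Put $\varphi(t)=|t|^{p-2}t$, so that $Ju=\|u\|^{2-p}\varphi(u)$.

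For real $x,a,b$ and $\varepsilon>0$, let $m_\varepsilon(x,a,b)$ be the minimizer of
$$m\mapsto|m-x|^p+\varepsilon^{p-1}\big(|m-a|^p+|m-b|^p\big).$$
This mean is positively homogeneous, is nondecreasing in each argument, and commutes with translations. In particular, it is Lipschitz. Call a nonempty closed convex subset of $L_p$ *stable* if it is closed under the pointwise application of every $m_\varepsilon$.

Every convex nonexpansive retract $C$ of $L_p$ is stable. Indeed, for $x,a,b\in C$, the function $m_\varepsilon(x,a,b)$ is the unique minimizer of the corresponding sum of powers of norms, and the retraction increases none of the three distances. This minimal-point argument goes back to Beauzamy and Maurey [16]. For the structure of contractive sets in $\ell_p$ and $L_p$, see [17, 18].

If $D$ is stable and $z\in D$, then the tangent cone
$$T_zD=\overline{\textstyle\bigcup_{t>0}t(D-z)}$$
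is stable, being the closure of an increasing union of stable sets.

**Lemma 2.3** *If a stable cone $S$ contains $x$, $-x$ and $h$, then it contains $|x|\operatorname{sgn}h$.*

*Proof* For $a,b\in S$, the function $m=m_\varepsilon(0,a,b)$ satisfies
$$\varphi(m/\varepsilon)=\varphi(a-m)+\varphi(b-m).$$
Letting $\varepsilon\to0$ and using dominated convergence, we get $\varphi^{-1}(\varphi(a)+\varphi(b))\in S$.

Take $a=x+th$ and $b=-x$, divide by $\varphi^{-1}((p-1)t)$, and let $t\downarrow0$. With $\vartheta=1/(p-1)<1$, we obtain
$$|x|^{1-\vartheta}|h|^{\vartheta}\operatorname{sgn}h\in S.$$
Iteration gives $|x|^{1-\vartheta^k}|h|^{\vartheta^k}\operatorname{sgn}h\in S$ for all $k\ge1$. These functions are dominated by $|x|+|h|$ and converge pointwise to $|x|\operatorname{sgn}h$. □

**Lemma 2.4** *Let $T$ be a stable cone and $a,b\in T$. Let $F:\mathbb R^2\to\mathbb R$ be continuous and nondecreasing in each variable, with $F(t\xi,t\zeta)=tF(\xi,\zeta)$ for all real $t$. Then $F(a,b)\in T$.*

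*Proof* Put $f=F(a,b)\in L_p$, let $x$ be the point of $T$ nearest to $f$, and let $S=T_xT$. Then $S$ is a stable cone containing $T$ and $\pm x$, and

$$\int\varphi(f-x)\,d\le0,\quad\forall d\in S.\tag{2.3}$$

First, we show that $f=x$ on $\Omega_1=\{x\ne0\}$. Let $\mathcal G$ consist of the bounded measurable functions $g$ on $\Omega_1$ such that $xg$, extended by zero, belongs to $S$. This is a convex cone that contains all constants and is closed under bounded pointwise limits. By Lemma 2.3, it contains $\operatorname{sgn}(h/x)$ for every $h\in S$. In particular, $g\in\mathcal G$ implies $\operatorname{sgn}g\in\mathcal G$.

Put $\xi=a/x$ and $\zeta=b/x$ on $\Omega_1$. Since $a-s'x\in S$ for every real $s'$,
$$1_{\{\xi>s\}}=\lim_{s'\downarrow s}\tfrac12\big(1+\operatorname{sgn}(\xi-s')\big)\in\mathcal G,$$
and likewise $1_{\{\zeta>t\}}\in\mathcal G$. If $1_U,1_V\in\mathcal G$, then $\mathcal G$ also contains
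$$1_{U\cup V}=\tfrac12\big(1+\operatorname{sgn}(1_U+1_V-\tfrac12)\big),\qquad
1_{U\cap V}=\tfrac12\big(1+\operatorname{sgn}(1_U+1_V-\tfrac32)\big).$$

Each set $\{F>r\}\subset\mathbb R^2$ is a countable union of quadrants $(s,\infty)\times(t,\infty)$. Hence $1_{\{F(\xi,\zeta)>r\}}\in\mathcal G$, and, by taking limits, $1_{\{F(\xi,\zeta)\ge r\}}\in\mathcal G$. It follows that $\operatorname{sgn}(F(\xi,\zeta)-1)\in\mathcal G$.

Since $f=xF(\xi,\zeta)$ on $\Omega_1$, this says that $|x|\operatorname{sgn}(f-x)\in S$. By (2.3), $\int|f-x|^{p-1}|x|\le0$, so $f=x$ on $\Omega_1$.

Next, we consider $\{x=0\}$. Since $F(1,0)\ge0\ge F(0,-1)$, there are $s,t\ge0$ with $s+t=1$ and $F(t,-s)=0$. Then $F$ vanishes on the line $s\xi+t\zeta=0$. By monotonicity, $F$ has the sign of $s\xi+t\zeta$ wherever it is nonzero. Thus $d=sa+tb\in S$ satisfies $fd>0$ wherever $f\ne0$. Now (2.3) reads $\int_{\{x=0\}}\varphi(f)d\le0$, so $f=0$ on $\{x=0\}$. Therefore $f=x\in T$. □

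The last lemma is a perturbed recursion of Kobayashi's type [19]. Random walks are used for unperturbed estimates of this kind in [20], and the use of a concave modulus follows the method of Ishii and Lions [21]. Because the error is added to the *squares*, it accumulates only logarithmically.

**Lemma 2.5** *Let $m\ge0$ and $t_0,\dots,t_m\in[1,2]$. Suppose that the numbers $a_{ij}\ge0$, $0\le j\le i\le m+1$, satisfy $a_{ii}=0$, $a_{i0}\le\Delta$ and*
$$a_{ij}^2\le\left(\frac{t_{j-1}a_{i-1,j}+t_{i-1}a_{i,j-1}}{t_{i-1}+t_{j-1}}\right)^2+\varepsilon^2,\qquad i>j\ge1,$$
*where $\varepsilon\ge0$. Then*
$$a_{m+1,m}\le\frac{12\Delta}{\sqrt{m+1}}+7\varepsilon\sqrt{1+\log(m+1)}.$$

*Proof* We may assume $\varepsilon>0$. Consider the walk that moves from $(i,j)$ to $(i-1,j)$ with probability $t_{j-1}/(t_{i-1}+t_{j-1})\ge1/3$, and otherwise to $(i,j-1)$. It stops when $i=j$ or $j=0$. Along this walk,
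$$s(i,j)=t_j+\dots+t_{i-1}$$
is a nonnegative martingale whose increments have absolute value in $[1,2]$. Let $\pi(i,j)$ be the probability that the walk from $(i,j)$ stops off the diagonal.

We claim that
$$\pi(m+1,m)\le12/\sqrt{m+1}.\tag{2.4}$$
We may assume $m>4$. Start at $(m+1,m)$, where $s\le2$. Let $\tau$ be the first time that the walk stops or $s\ge\sqrt m$. Optional stopping gives
$$\mathbb P(s_\tau\ge\sqrt m)\le2/\sqrt m,\qquad\mathbb E\tau\le\mathbb Es_\tau^2\le2(\sqrt m+2).$$
Stopping off the diagonal takes at least $m$ steps. Thus
$$\pi(m+1,m)\le2/\sqrt m+\mathbb E\tau/m\le8/\sqrt m,$$
which proves (2.4).

On $[0,2(m+1)]$ define
$$f(s)=\sqrt{12}\,\varepsilon s\sqrt{\log\frac{2e(m+1)}s},\qquad f(0)=0.$$
Differentiation shows that $f$ is increasing and $-f''\ge6\varepsilon^2/f$.

Let $s'$ be the value after one step from a nonterminal state with value $s$. We have $\mathbb Es'=s$, and $s'\le s-1$ with probability at least $1/3$. Taylor's formula on this event, and concavity on its complement, give
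$$f(s)-\mathbb Ef(s')\ge\frac13\cdot\frac12\cdot\frac{6\varepsilon^2}{f(s)}.$$
Consequently, $(\mathbb Ef(s'))^2+\varepsilon^2\le f(s)^2$. Since $\pi$ is harmonic for the walk, induction on $i+j$ yields
$$a_{ij}\le f(s(i,j))+\Delta\pi(i,j).$$
The conclusion follows from (2.4) and $f(2)\le7\varepsilon\sqrt{1+\log(m+1)}$. □

## 3 Main results

We state the assumptions in a general form, verify the geometric one in $L_p$, and then prove convergence.

### 3.1 Assumptions

(A1) $E$ is uniformly convex and satisfies (2.1).

(A2) $C\subset E$ is nonempty, closed and convex, and $Q$ is a sunny nonexpansive retraction of $E$ onto $C$.

(A3) $A:C\to E$ is accretive and $L$-Lipschitz, with $L>0$ and $S(C,A)\ne\emptyset$.

(A4) There is $\kappa\ge0$ such that, for all $y,z,c\in C$, $\nu\in N(y)$ and $\nu'\in N(z)$,
$$\langle\nu',J(y-c)\rangle\ge-\kappa\|\nu'-\nu\|\,\|z-y\|.$$

We write $M=2K+4\kappa$.

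### 3.2 Restrictions on the steps

(P1) The positive sequence $\{\lambda_n\}$ is nonincreasing, and $\{n\lambda_n^2\}$ is nondecreasing.

(P2) $n\lambda_n^2\to\infty$ and $\sum_{n\ge1}\lambda_n^2/n<\infty$.

For example, both conditions hold for $\lambda_n=c(2\theta+\log n)^{-\theta}$ with any $c>0$ and $\theta>1/2$.

**Algorithm 3.1** Given $x_1\in C$, compute
$$\begin{cases}y_n=Q[x_n-\lambda_nAx_n],\\ x_{n+1}=Q[x_n-\lambda_nAy_n],\quad n\ge1.\end{cases}\tag{3.1}$$

The *residual* is $r_n=\|x_n-y_n\|/\lambda_n$. It vanishes exactly when $x_n\in S(C,A)$.

**Theorem 3.2** *Let $E$ be a real space $L_p$, $2\le p<\infty$. Every set $C$ satisfying (A2) satisfies (A4) with $\kappa=2p-1$. In particular, one can take $M=10p-6$.*

*Proof* Put $u=y-c$ and $e=z-y$. For $p=2$, the inequalities $\langle\nu',u+e\rangle\ge0$ and $\langle\nu,e\rangle\le0$ give
$$\langle\nu',u\rangle\ge-\langle\nu'-\nu,e\rangle,\tag{3.2}$$
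which suffices.

Let $p>2$. We may assume $u,e\ne0$. Set $\eta=\|e\|/\|u\|$. If $\eta>1/(2p-2)$, then $\langle\nu,Ju\rangle\ge0$ gives
$$\langle\nu',Ju\rangle\ge-\|\nu'-\nu\|\,\|u\|\ge-(2p-2)\|\nu'-\nu\|\,\|e\|.$$
Hence we may assume $\eta\le1/(2p-2)$.

First, we enlarge the family of inequalities satisfied by a normal. Call $\Psi:\mathbb R^2\to\mathbb R$ *admissible* if it is continuous, is nondecreasing in each variable, and satisfies $\Psi(t\xi,t\zeta)=\varphi(t)\Psi(\xi,\zeta)$ for all real $t$. For $w\in C$ and $\omega\in N(w)$, we have $\int\omega\varphi(h)\le0$ for all $h\in T_wC$. Lemma 2.4, with $F=\varphi^{-1}\circ\Psi$, therefore gives

$$\int\omega\,\Psi(c_1-w,c_2-w)\le0,\quad\forall c_1,c_2\in C,\tag{3.3}$$

for every admissible $\Psi$.

Next, we construct two admissible functions. For real $s,t$, let $[t]_s$ be the point of $[-|s|,|s|]$ nearest to $t$, and put
$$G(s,t)=(p-1)|s|^{p-2}[t]_s+\varphi(t)-(p-1)\varphi(s).$$
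This function is locally Lipschitz, odd, and positively homogeneous of degree $p-1$. Differentiating separately on $|t|<|s|$ and $|t|>|s|$, we find that, almost everywhere,
$$-2(p-1)\varphi'(s)\le\partial_sG\le0,\qquad\partial_tG\ge\varphi'(s).$$
Thus $\Theta(s,t)=\eta G(s,t/\eta)$ satisfies

$$-\varphi'(s)\le\partial_s\Theta\le0,\qquad\partial_t\Theta\ge\varphi'(s).\tag{3.4}$$

Define
$$\Psi_1(\xi,\zeta)=\Theta(-\xi,\zeta),\qquad
\Psi_2(\xi,\zeta)=-\varphi(\zeta-\xi)-\Theta(\zeta-\xi,-\zeta).$$
By (3.4), $\Psi_1$ is admissible. So is $\Psi_2$, since
$$\partial_\xi\Psi_2=\varphi'+\partial_s\Theta\ge0,\qquad
\partial_\zeta\Psi_2=-\varphi'-\partial_s\Theta+\partial_t\Theta\ge0.$$

Apply (3.3) to $\nu$ with $\Psi_1(c-y,z-y)$, and to $\nu'$ with $\Psi_2(c-z,y-z)$. We obtain
$$\int\nu\,\Theta(u,e)\le0,\qquad\int\nu'\big(\varphi(u)+\Theta(u,e)\big)\ge0.$$
It follows that
$$\int\nu'\varphi(u)\ge-\|\nu'-\nu\|\,\|\Theta(u,e)\|_{p/(p-1)}.$$

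Finally,
$$|\Theta(u,e)|\le(p-1)|u|^{p-2}|e|+\eta^{2-p}|e|^{p-1}+(p-1)\eta|u|^{p-1}.$$
Hölder's inequality and the choice of $\eta$ give
$$\|\Theta(u,e)\|_{p/(p-1)}\le(2p-1)\|u\|^{p-2}\|e\|.$$
Dividing by $\|u\|^{p-2}$ proves (A4). □

**Remark 3.3** Condition (A4) also holds in the following cases.

(i) Let $E=L_p(\Omega;H)$, where $2\le p<\infty$ and $H$ is a Hilbert space. This includes complex $L_p$. Let $C$ consist of the functions with values in a fixed closed convex set containing $0$. Then $Q$ is the pointwise projection, so (3.2) holds pointwise. Multiplying by $|u|^{p-2}$ and integrating gives $\kappa=1$.

(ii) Let $C$ be an order interval in a Banach function lattice satisfying (A1). Then $Q$ is pointwise truncation. The pointwise median $\nu_0$ of $0,\nu,\nu'$ satisfies
$$\nu_0\in N(y),\qquad\nu'-\nu_0\in N(z),\qquad|\nu'-\nu_0|\le|\nu'-\nu|.$$
Hence $\langle\nu',Ju\rangle\ge\langle\nu'-\nu_0,Ju-J(u+e)\rangle$, which gives $\kappa=K$.

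**Theorem 3.4** *Assume (A1)–(A4). Let $x^*\in S(C,A)$ and $D=\|x_1-x^*\|$. Suppose that $\lambda_1,\dots,\lambda_T$ satisfy (P1) and*
$$ML^2\sum_{n=1}^T\frac{\lambda_n^2}{n}\le10^{-6}.\tag{3.5}$$
*Then Algorithm 3.1 satisfies*
$$r_n\le\frac{80D}{\lambda_n\sqrt n},\qquad1\le n\le T.\tag{3.6}$$
*In particular, the constant step $\lambda=10^{-3}/(L\sqrt{M(1+\log T)})$ gives*
$$r_T\le8\cdot10^4\,LD\sqrt{\frac{M(1+\log T)}{T}}.$$

*Proof* Replacing $A$ by $A/L$ and $\lambda_n$ by $L\lambda_n$, we assume $L=1$. By (3.5), $\lambda_n\le1/2$. Set
$$w_n=\frac{x_n-x_{n+1}}{\lambda_n},\qquad e_n=x_{n+1}-y_n,\qquad\delta_n=\lambda_n^4r_n^2.$$
Since $Q$ is nonexpansive, $\|e_n\|\le\lambda_n^2r_n$. Consequently,
$$\|e_n\|^2\le\delta_n,\qquad\lambda_nr_n\le2\|x_{n+1}-x_n\|.\tag{3.7}$$

By Lemma 2.1,
$$\frac{x_n-y_n}{\lambda_n}-Ax_n\in N(y_n),\qquad w_n-Ay_n\in N(x_{n+1}).$$
These normals differ by at most $2\lambda_nr_n$ in norm. Thus (A4) gives

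$$\lambda_n\langle w_n-Ay_n,J(y_n-c)\rangle\ge-2\kappa\delta_n,\quad\forall c\in C.\tag{3.8}$$

In Hilbert space, this reading of Korpelevich's step through an approximate normal appears in [22].

First, we compare one step with the resolvent. Given $z\in E$, put $z'=R_{\lambda_n}z$, and apply (2.2) with
$$u=y_n-z',\qquad e=e_n,\qquad h=\lambda_nw_n-(z-z').$$
Accretivity, (3.8) and $z-z'-\lambda_nAz'\in N(z')$ give $\langle h,Ju\rangle\ge-2\kappa\delta_n$. Therefore

$$\|x_{n+1}-R_{\lambda_n}z\|^2\le\|x_n-z\|^2+M\delta_n.\tag{3.9}$$

Next, we compare the sequence with itself. For $i>j$, apply (2.2) with
$$u=y_i-y_j,\qquad e=e_i-e_j,\qquad h=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}(w_i-w_j).$$
Accretivity and (3.8), used at both indices, give $\langle h,Ju\rangle\ge-2\kappa(\delta_i+\delta_j)$. Moreover,
$$u+e+h=\frac{\lambda_j(x_i-x_{j+1})+\lambda_i(x_{i+1}-x_j)}{\lambda_i+\lambda_j}.$$
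Hence

$$\|x_{i+1}-x_{j+1}\|^2\le\left(\frac{\lambda_j\|x_i-x_{j+1}\|+\lambda_i\|x_{i+1}-x_j\|}{\lambda_i+\lambda_j}\right)^2+M(\delta_i+\delta_j).\tag{3.10}$$

Now let $B=\max_{n\le T}\lambda_n\sqrt n\,r_n$, so that $\delta_n\le B^2\lambda_n^2/n$. Summing (3.9) with $z=x^*$, we obtain
$$\|x_n-x^*\|\le D+10^{-3}B,\qquad n\le T+1.$$

Fix $n\le T$, and put $k=\lceil n/2\rceil$ and $m=n-k$. Then $n/2\le m+1\le n$. For $k\le i\le n$, condition (P1) gives
$$\lambda_n\le\lambda_i\le\sqrt2\lambda_n,\qquad\delta_i\le4B^2\lambda_n^2/n.$$
By (3.10), Lemma 2.5 applies with
$$a_{ij}=\|x_{k+i}-x_{k+j}\|,\quad t_i=\frac{\lambda_{k+i}}{\lambda_n},\quad\Delta=2(D+10^{-3}B),\quad\varepsilon^2=\frac{8MB^2\lambda_n^2}{n}.$$
Together with (3.7), it yields
$$\lambda_n\sqrt n\,r_n\le68(D+10^{-3}B)+14B\sqrt{8M\lambda_n^2(1+\log n)}.$$
Since the steps are nonincreasing,
$$M\lambda_n^2(1+\log n)\le2M\sum_{i=1}^n\frac{\lambda_i^2}{i}\le2\cdot10^{-6}.$$
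Taking the maximum over $n$, we conclude that $B\le68D+0.124B$. Thus $B\le80D$. □

**Theorem 3.5** *Assume (A1)–(A4), (P1) and (P2). Then the sequence $\{x_n\}$ generated by (3.1) converges weakly to a point of $S(C,A)$, and*
$$r_n=O\!\left(\frac1{\lambda_n\sqrt n}\right).$$
*In real $L_p$, $2\le p<\infty$, conditions (A1) and (A4) hold automatically.*

*Proof* Again let $L=1$. By dominated convergence, $\sum_{j\ge1}\lambda_{m+j}^2/j\to0$ as $m\to\infty$. Each shifted sequence $\{\lambda_{m+j}\}_{j\ge1}$ satisfies (P1). For a fixed large $m$, Theorem 3.4 therefore applies to the iteration started at $x_{m+1}$, for every $T$. This proves the rate.

By (P2), $r_n\to0$ and $\sum_n\delta_n<\infty$. By (3.9), which holds for all large $n$, the sequence $\{x_n\}$ is bounded.

Next, we identify its weak cluster points. The vectors
$$b_n=(x_n-y_n)/\lambda_n+Ay_n-Ax_n$$
belong to $(A+N)y_n$ and tend to zero. Since $y_n=R_{1/2}(y_n+b_n/2)$, we have $y_n-R_{1/2}y_n\to0$. Also $x_n-y_n\to0$. By Lemma 2.2(a), every weak cluster point of $\{x_n\}$ lies in $S(C,A)$.

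Finally, let $f,g$ be two weak cluster points. For large $k$, define $z_k=x_k$ and $z_{n+1}=R_{\lambda_n}z_n$ for $n\ge k$. By (3.9),
$$\sup_{n\ge k}\|x_n-z_n\|^2\le M\sum_{n\ge k}\delta_n.$$
The right side tends to zero as $k\to\infty$. For each $k$, Lemma 2.2(b) shows that $\langle z_n,J(f-g)\rangle$ converges. Hence $\langle x_n,J(f-g)\rangle$ converges. Its limits along the two subsequences agree, so $\|f-g\|^2=0$. Reflexivity now gives weak convergence.

The last assertion follows from Theorem 3.2. □

We now turn to the strongly accretive operators considered in [6].

**Theorem 3.6** *Assume (A1)–(A4), and let $A$ be $\alpha$-strongly accretive, where $0<\alpha\le L$. Let $x^*$ be the solution of (1.1). Use a constant step $\lambda$ such that*
$$ML^2\lambda^2(1+\log T)\le10^{-6},\qquad T=\left\lceil\frac4{\lambda\alpha}\right\rceil.\tag{3.11}$$
*Then*
$$\|x_{n+T}-x^*\|\le\tfrac12\|x_n-x^*\|,\qquad n\ge1.$$
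*Condition (3.11) holds for $\lambda=c/(L\sqrt{\log(2L/\alpha)})$, with $c>0$ depending only on $M$.*

*Proof* We may take $L=1$. Since the step is constant, it suffices to treat $n=1$. Put $d_i=\|x_i-x^*\|$. Retaining the strong accretivity term in the proof of (3.9), we get
$$d_{i+1}^2\le d_i^2-2\lambda\alpha\|y_i-x^*\|^2+M\delta_i.$$
Since $2\|y_i-x^*\|^2\ge d_{i+1}^2-2\delta_i$ and $2\lambda\alpha\le1\le M$,
$$(1+\lambda\alpha)d_{i+1}^2\le d_i^2+2M\delta_i.$$
Theorem 3.4 gives $M\sum_{i\le T}\delta_i\le0.0064\,d_1^2$. Also $(1+\lambda\alpha)^T\ge16$. Therefore
$$d_{T+1}^2\le\big(\tfrac1{16}+0.0128\big)d_1^2\le\tfrac14d_1^2.$$

For the stated choice of $\lambda$ and $c\le1$, the left side of (3.11) is $O(Mc^2(1+\log(1/c)))$, uniformly in $L/\alpha\ge1$. This proves the last assertion. □

**Corollary 3.7** *Assume (A1)–(A4), and let $z_0\in C$. For $k\ge1$, put $\alpha_k=2^{-k}L$, and choose $\lambda,T$ satisfying (3.11) with $(2L,\alpha_k)$ in place of $(L,\alpha)$. Obtain $z_k$ from $z_{k-1}$ by $T$ steps of (3.1), with step $\lambda$, for the operator $A+\alpha_kI$. Then $z_k$ converges strongly to $Q'(0)$, where $Q'$ is the sunny nonexpansive retraction of $E$ onto $S(C,A)$.*

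*Proof* The $k$th regularized problem has the solution
$$u_k=\big(I+\alpha_k^{-1}(A+N)\big)^{-1}0.$$
By Lemma 2.2(c), $u_k\to Q'(0)$. Theorem 3.6 gives
$$\|z_k-u_k\|\le\tfrac12\|z_{k-1}-u_{k-1}\|+\tfrac12\|u_{k-1}-u_k\|,\qquad k\ge2.$$
The last term tends to zero, so $z_k-u_k\to0$. □
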